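# Doubly Robust Counterfactual Classification: Necessary and Sufficient Conditions for Rates, Limit Laws and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Kennedy and Zubizarreta proposed a doubly robust estimator of a constrained counterfactual classifier. They derived its $\sqrt n$ rate and asymptotic normality from regularity conditions of nonlinear programming. We replace these sufficient conditions by necessary and sufficient ones. The feasible set may be any compact set, and the score may be any real-analytic function, including a neural network with unidentified weights. Our criteria involve one convex function, the regret of the optimal classifier under a shift of the outcome regression. For any normalization, the estimation error is tight, convergent in law, or asymptotically Gaussian exactly when the rescaled regret is, respectively, bounded, convergent, or convergent to a quadratic form. At the $\sqrt n$ scale, normality implies semiparametric efficiency, which settles those authors' efficiency conjecture. When normality fails, no regular asymptotically linear estimator exists.

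## 1 Introduction

The *potential outcome* $Y^a$ is the response a subject would show if assigned treatment $a$. Many decisions call for a prediction of $Y^a$. A clinician, for instance, may need a patient's risk without treatment, although most similar patients in the records were treated. Such predictions must often respect sign, sparsity or other constraints.

Kim, Kennedy and Zubizarreta [13], henceforth KKZ, formulate this task for binary outcomes as constrained minimization of a counterfactual cross-entropy. They minimize a doubly robust estimate of that risk. For a linear logistic score, their Theorem 4.1 bounds the estimation error by $n^{-1/2}$ plus a product of nuisance errors. Their Theorem 4.2 gives asymptotic normality under uniqueness, a curvature condition on the constraints, the linear independence constraint qualification (LICQ), and strict complementarity (SC). They leave efficiency as a conjecture and neural networks as future work.

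In this paper we determine exactly when these conclusions hold, and which rates and limit laws replace them otherwise.

### 1.1 Related Work

Kim [12] extends KKZ to other losses, incremental interventions and estimated linear constraints, retaining LICQ, SC and second-order sufficiency. For fully observed data, limit laws of constrained estimators go back to King and Rockafellar [14], Shapiro [18] and Geyer [10]. Brunel [3] treats convex losses on convex sets. Local asymptotic optimality is proved by Duchi and Ruan [7] under constraint qualifications, and by Davis, Drusvyatskiy and Jiang [5] in the presence of an active manifold. These works give sufficient conditions for an identified parameter. We know of no earlier necessary and sufficient conditions at the generality considered here.

Moduli of stability under linear perturbation appear in [7, 23]. Yang and Yuan [22] use the analogue of our regret function for linear objectives on convex sets. They assume that it has a scaling limit and derive the exact local minimax regret. We show that, in our setting, convergence in law of the solution *forces* such a scaling limit.

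Several of our tools are borrowed. Normalized differences are standard in unidentified models [15, 17], and the use of finitely generated ideals for analytic models follows Watanabe [21]. The necessity proof adapts the duality argument for uniqueness of monotone transport maps [2, 16]. Deducing differentiability from the existence of a regular estimator is an idea of van der Vaart [19]. Generic regularity of deterministic minimizers is classical [1, 6], and the volume argument in Theorem 4.4 is a form of Jensen's lemma [4, Lemma A.3].

### 1.2 Contribution

We characterize every rate of convergence of the doubly robust classifier (Theorem 4.1), and the existence and normality of its limit law under every normalization (Theorem 4.2). We show that $\sqrt n$-normality is equivalent to efficiency, and also to the existence of any regular asymptotically linear estimator (Theorem 4.3). Finally, we verify the normality criterion for almost every outcome regression in a finite-dimensional family (Theorem 4.4). None of these results requires convexity, a constraint qualification, or identifiable parameters.

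## 2 Problem and Setup

We observe $n$ independent copies of $Z=(Y,A,X)\sim\mathbb P$, with $Y$ and $A$ binary. Predictions use features $W=\boldsymbol b(V)$ of a subvector $V\subseteq X$. Let $\mathcal B\subset\mathbb R^k$ be compact, and let the feasible set $\mathcal S\subseteq\mathcal B$ be **any** nonempty compact set.

**Classification risk and score function.** Write the score as $\sigma(\beta,w)=\operatorname{expit}f_\beta(w)$ and put $\ell(t)=\log(1+e^t)$. The cross-entropy program of KKZ is then

$$
\text{minimize }\ \mathcal L(f)=\mathbb E\{\ell(f(W))-Y^af(W)\}\quad\text{over }f\in\mathcal F=\{f_\beta:\beta\in\mathcal S\}. \tag{P}
$$

Their theorems concern $f_\beta(w)=\beta^\top w$. Since $\beta$ need not be identified for other scores, our target is the function $f$. Let $\mathcal F^*$ be the solution set, fix $f^*\in\mathcal F^*$, and put $\mathcal E(f)=\mathcal L(f)-\mathcal L(f^*)$.

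**Identification.** Throughout, $Y=Y^a$ when $A=a$, $A$ is independent of $Y^a$ given $X$, and $\pi(X)=\mathbb P(A=a\mid X)$ is bounded away from zero. Thus $Y^a$ can be replaced in (P) by $\mu(X)=\mathbb E(Y\mid X,A=a)$.

**Notation.** Let $\mathcal W$ be the support of $W$. Let $H$ be the $L_2$ space of its law, with inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|$ for $L_2$ norms and $|\cdot|$ for Euclidean norms. Let $\mathcal D$ be the closure, in supremum norm, of

$$
\{(f_\beta-f_{\beta'})/\|f_\beta-f_{\beta'}\|:\ \beta,\beta'\in\mathcal B,\ f_\beta\ne f_{\beta'}\},
$$

which we take to be nonempty. Put $\mathcal K=\{td:t\ge0,\ d\in\mathcal D\}$. Our standing assumption on the score is:

- **(M)** $\mathcal W$ is compact and $f_\beta(w)$ is continuous on $\mathcal B\times\mathcal W$. For some $C_0,p_0$ and all $\tau\in(0,1]$, the set $\mathcal D$ is covered by $C_0\tau^{-p_0}$ supremum-norm balls of radius $\tau$.

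For bounded features, (M) holds whenever $f_\beta(w)$ is real analytic near $\mathcal B\times\mathcal W$ (Lemma A.1). This covers linear scores, and networks of any fixed architecture with tanh, sigmoid, softplus or GELU activations. Bounded features are also implicit in KKZ's bound on the bias by a product of $L_2$ errors.

Under (M), $\mathcal D$ is compact. Hence $\mathcal K$ is closed in $H$, its bounded subsets are relatively compact, and its $L_2$ and uniform topologies agree.

## 3 Estimation Algorithm

We study the estimator of KKZ without modification. Define

$$
\varphi(Z)=\frac{\mathbf 1(A=a)}{\pi(X)}\{Y-\mu(X)\}+\mu(X).
$$

Split the sample, independently of the data, into a fixed number $K$ of folds. For fold $b$, fit $\hat\pi_b$ and $\hat\mu_b$ on the other folds and substitute them into $\varphi$ to obtain $\hat\varphi_b$. Let $\hat\varphi$ equal $\hat\varphi_b$ on fold $b$. The estimator $\hat f=f_{\hat\beta}$ is any measurable global solution of

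$$
\text{minimize }\ \hat{\mathcal L}(f)=\mathbb P_n\{\ell(f(W))-\hat\varphi f(W)\}\quad\text{over }f\in\mathcal F .
$$

Put $R_n=\max_b\|\hat\pi_b-\pi\|\,\|\hat\mu_b-\mu\|$.

## 4 Asymptotic Analysis

We use the following conditions.

- **(A1)** $\hat\pi_b\ge\epsilon$ for a constant $\epsilon>0$, and $0\le\hat\mu_b\le1$.
- **(A2)** $\max_b\|\hat\varphi_b-\varphi\|=o_{\mathbb P}(1)$.
- **(A3)** $R_n=o_{\mathbb P}(n^{-1/2})$.
- **(N)** $\nu(W):=\mathbb E[\mu(X)\{1-\mu(X)\}\mid W]>0$ almost surely.

Condition (A2) is condition (D3) in KKZ's proof. Under (A1), it holds if both nuisance estimators are consistent. Condition (N) says that the outcome is noisy, and it holds if $0<\mu<1$.

**Definition 4.1 (Regret).** For $u\in H$, let

$$
\rho(u)=\max_{f\in\mathcal F}\{\langle u,f-f^*\rangle-\mathcal E(f)\}.
$$

Given a positive sequence $r_n\to0$, the rescaled regret is

$$
\psi_n(u)=\frac{\sqrt n}{r_n}\,\rho\Big(\frac u{\sqrt n}\Big).
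$$

Thus $\rho(u)$ is the excess risk of $f^*$ when $\mathbb E(Y^a\mid W)$ is shifted by $u$. It is convex even when (P) is not.

**Definition 4.2 (Modulus).** For nonempty closed $\mathcal F_0\subseteq\mathcal F^*$, let

$$
\omega(\delta;\mathcal F_0)=\max\{\operatorname{dist}(f,\mathcal F_0):\ f\in\mathcal F,\ \mathcal E(f)\le\delta\operatorname{dist}(f,\mathcal F_0)\},
$$

with distances taken in $H$. Write $\omega(\delta)=\omega(\delta;\{f^*\})$.

**Theorem 4.1 (Rate of Convergence).**

(a) *Assume (A1). There are a random variable $\Delta_n$ and a constant $C$, neither depending on $\mathcal S$, such that for every $n$,*

$$
\operatorname{dist}(\hat f,\mathcal F_0)\le\omega(\Delta_n;\mathcal F_0),\qquad \mathbb E(\Delta_n-CR_n)_+\le Cn^{-1/2}.
$$

(b) *Assume (A1)–(A3) and (N). For every positive sequence $r_n\to0$, the following are equivalent:*

1. $\|\hat f-f^*\|=O_{\mathbb P}(r_n)$;
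2. $\omega(Mn^{-1/2})=O(r_n)$ *for every* $M>0$;
3. $\sup_n\psi_n(u)<\infty$ *for every* $u\in H$.

KKZ prove their rate through quadratic growth, $\mathcal E(f)\ge\kappa\operatorname{dist}(f,\mathcal F^*)^2$. In that case $\omega(\delta;\mathcal F^*)\le\delta/\kappa$, and (a) gives a finite-sample version of their bound $O_{\mathbb P}(R_n+n^{-1/2})$.

To describe limit laws, identify $u\in H$ with the function $d\mapsto\langle u,d\rangle$ on $\mathcal D$. Let $\mathcal G$ be the closure of these functions in $C(\mathcal D)$, with supremum norm $\|\cdot\|_{\mathcal D}$. Put $\chi=\varphi-\ell'(f^*(W))$. Let $G$ be the centered Gaussian element of $\mathcal G$ with

$$
\operatorname{cov}\{G(d),G(d')\}=\operatorname{cov}\{\chi d(W),\chi d'(W)\}.
$$

Its existence is part of Lemma A.2. Gaussian laws are allowed to be degenerate.

**Theorem 4.2 (Asymptotic Distribution).** *Assume (A1)–(A3) and (N). Let $r_n\to0$ be any positive sequence, and put $T_n=(\hat f-f^*)/r_n$.*

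(a) *$T_n$ converges in law in $H$ if and only if $\psi_n(u)$ has a finite limit $\psi(u)$ for every $u\in H$. In that case $\psi$ extends continuously to $\mathcal G$, and*

$$
T_n\xrightarrow{d}\nabla\psi(G).
$$

*Here $\nabla\psi(G)\in H$ is determined by $\langle u,\nabla\psi(G)\rangle=\frac d{dx}\psi(G+xu)|_{x=0}$, almost surely, for $u$ in a dense subspace of $H$.*

(b) *The limit is Gaussian if and only if $\psi(u)=\frac12\langle u,\mathsf Au\rangle$ for a bounded self-adjoint operator $\mathsf A$. In that case $\mathsf A=\sum_i\theta_i\langle d_i,\cdot\rangle d_i$ is a finite sum, with $\theta_i>0$ and orthonormal $d_i\in\mathcal D$, and*

$$
T_n=\sqrt n\,\mathbb P_n\phi+o_{\mathbb P}(1),\qquad \phi(Z)=\sum_i\theta_i\{\chi d_i(W)-\mathbb P(\chi d_i)\}\,d_i. \tag{1}
$$

(c) *If the limit exists and is not identically zero, there is $\gamma\ge0$ such that $\psi$ is positively homogeneous of degree $1+\gamma$, and $r_{\lfloor sn\rfloor}/r_n\to s^{-\gamma/2}$ for all $s>0$.*

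In particular, a nonzero Gaussian limit can occur only at the rate $n^{-1/2}$ times a slowly varying factor. Since $t\mapsto\rho(tu)$ is nondecreasing on $[0,\infty)$, the criterion in (b) for $r_n=n^{-1/2}$ reads:

- **(Q)** For some bounded self-adjoint $\mathsf A$ and every $u\in H$, $\ \lim_{t\downarrow0}t^{-2}\rho(tu)=\frac12\langle u,\mathsf Au\rangle$.

We next consider efficiency in the nonparametric model. We use the paths $d\mathbb P_t=(1+ts)\,d\mathbb P$, with $s$ bounded and $\mathbb Ps=0$. Let $f_t^*$ be any solution of (P) under $\mathbb P_t$. An estimator $\tilde f$ is *regular asymptotically linear* (RAL) if it has two properties:

- $\sqrt n(\tilde f-f^*)=\sqrt n\,\mathbb P_n\tilde\phi+o_{\mathbb P}(1)$ for a centered, square-integrable, $H$-valued $\tilde\phi$.
- Along every such path, with $t=n^{-1/2}$, the law of $\sqrt n(\tilde f-f^*_t)$ under $\mathbb P_t$ tends to the same Gaussian limit.

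**Theorem 4.3 (Efficiency).** *Under (A1)–(A3) and (N), the following are equivalent:*

1. *$\sqrt n(\hat f-f^*)$ has a Gaussian limit;*
2. *(Q) holds;*
3. *$\hat f$ is RAL, and its influence function is the efficient influence function;*
4. *some RAL estimator of $f^*$ exists.*

Condition (N) is not used in deducing normality and efficiency from (Q).

**Corollary 4.1 (Coefficients).** *In the setting of Theorem 4.3, let $f_\beta(w)=\beta^\top w$ with $\mathbb E(WW^\top)$ invertible, and write $f^*=f_{\beta^*}$. Put*

$$
\rho_0(\zeta)=\max_{\beta\in\mathcal S}\{\zeta^\top(\beta-\beta^*)-\mathcal E(f_\beta)\}.
$$

*Then $\sqrt n(\hat\beta-\beta^*)$ is asymptotically normal if and only if, for some symmetric matrix $\mathsf M$, we have $t^{-2}\rho_0(t\zeta)\to\frac12\zeta^\top\mathsf M\zeta$ for all $\zeta$ as $t\downarrow0$. The limit is then $N(0,\mathsf M\operatorname{var}(\chi W)\mathsf M)$, and this covariance is the efficiency bound.*

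This contains the regular case of KKZ. Under uniqueness, LICQ, SC and second-order sufficiency, the maximizer $\beta(\zeta)$ is continuously differentiable near zero [9]. Since $\nabla\rho_0(\zeta)=\beta(\zeta)-\beta^*$, the criterion holds, with $\mathsf M$ the upper-left block of the inverse Karush–Kuhn–Tucker matrix. Their efficiency conjecture therefore needs no further regularity assumptions.

Inference does not require knowledge of $\mathsf A$.

**Corollary 4.2 (Bootstrap).** *Assume (A1)–(A3) and (Q). Let $m_1,\dots,m_n$ be i.i.d. uniform on $\{0,2\}$ and independent of the data. Let $\hat f^\sharp$ minimize $\mathbb P_n[m\{\ell(f)-\hat\varphi f\}]$ over $\mathcal F$. Then the conditional law of $\sqrt n(\hat f^\sharp-\hat f)$ converges in probability to the limit law of $\sqrt n(\hat f-f^*)$.*

Our last result shows that (Q) is the typical case, even for overparametrized networks.

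**Theorem 4.4 (Almost Every Outcome Regression).** *Assume (N). There are bounded functions $p_1,\dots,p_N$ and constants $\varrho,c>0$, not depending on $\mathcal S$, with the following property. For $|\xi|\le\varrho$, let $\mathbb P_\xi$ be obtained from $\mathbb P$ by replacing $\mu$ with*

$$
\mu+\mu(1-\mu)\sum_j\xi_jp_j(W).
$$

*Then, for every nonempty compact $\mathcal S\subseteq\mathcal B$:*

(a) *For each $\alpha\in(0,1)$, outside a fraction at most $\alpha$ of the ball $\{|\xi|\le\varrho\}$, the solution of (P) under $\mathbb P_\xi$ is unique and $\omega(\delta)\le\delta/(c\alpha)$ for all $\delta$.*

(b) *Condition (Q) holds under $\mathbb P_\xi$ for Lebesgue-almost every $\xi$ in the ball.*

## 5 Examples

Assume (A1)–(A3) and (N) in this section.

### 5.1 Three behaviors at the root-$n$ rate

Let $W\equiv1$, $f_\beta=\beta$ and $\mathbb EY^a=1/2$. If $0\in\mathcal S$, then $\beta^*=0$ and $\mathcal E(f_\beta)=\log\cosh(\beta/2)\sim\beta^2/8$. Hence $\hat\beta=O_{\mathbb P}(n^{-1/2})$.

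- For $\mathcal S=\{0\}\cup\{2^{-j}:j\ge1\}$, the ratio $\rho_0(t)/t^2$ tends to $2$ along $t=2^{-j}$ and to $16/9$ along $t=3\cdot2^{-j}$. So $\sqrt n\hat\beta$ has no limit law.
- For $\mathcal S=[0,1]$, we have $\psi(\zeta)=2\zeta_+^2$. The limit exists and is not normal.
- For $\mathcal S=\{0\}\cup\{\pm1/j:j\ge1\}$, we have $\psi(\zeta)=2\zeta^2$. The estimator is asymptotically normal and efficient, although $\mathcal S$ is countable.

### 5.2 Every polynomial rate occurs

Take the linear score with $k\ge2$ and $\mathbb E(WW^\top)$ invertible. Let $\beta^*$ be an interior point of $\mathcal B$ at which the risk has nonzero gradient. For $p>1$, set

$$
\mathcal S=\{\beta\in\mathcal B:\ \mathcal L(f_\beta)\ge\mathcal L(f_{\beta^*})+|\beta-\beta^*|^p\}.
$$

By the implicit function theorem, equality holds on a hypersurface through $\beta^*$. Thus $\omega(\delta)\asymp\delta^{1/(p-1)}$ for small $\delta$, and the exact rate is $n^{-1/(2p-2)}$.

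For $p=4$, this set is described by the single $C^2$ constraint

$$
\{\mathcal L(f_{\beta^*})+|\beta-\beta^*|^4-\mathcal L(f_\beta)\}_+^3\le0,
$$

whose Hessian vanishes at $\beta^*$. KKZ's curvature condition (B1) holds, yet the rate is $n^{-1/6}$. The existence of Lagrange multipliers, which their proof uses, therefore cannot be omitted from their Theorem 4.1.

## 6 Discussion

The rate, limit law and efficiency of the doubly robust classifier are determined by the behavior of the regret near zero. Constraint qualifications are one way of verifying that behavior.

The results have limitations. The score family is fixed, the features are bounded, and the constraints are known. We analyze global minimizers and do not address their computation. Lemma A.1 does not cover ReLU networks. Finally, the limit theorems are pointwise in $\mathbb P$, and the normal approximation may be poor near distributions at which (Q) fails.

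# APPENDIX

## A Additional Technical Results

**Extra notation.** Extend $g\in\mathcal G$ to $\mathcal K$ by $g(td)=tg(d)$. The pairing $g(h)$ is jointly continuous, and $|g(h)|\le\|g\|_{\mathcal D}\|h\|$. For a convex function $\psi$ on $\mathcal G$, put

$$
\partial\psi(g)=\{h\in\mathcal K:\ \psi(g')\ge\psi(g)+(g'-g)(h)\text{ for all }g'\in\mathcal G\}.
$$

Let $\mathcal F_n=(\mathcal F-f^*)/r_n\subset\mathcal K$ and $q_n(h)=\sqrt n\,\mathcal E(f^*+r_nh)/r_n\ge0$. The rescaled regret extends to $\mathcal G$ as

$$
\psi_n(g)=\max_{h\in\mathcal F_n}\{g(h)-q_n(h)\},
$$

and every maximizer belongs to $\partial\psi_n(g)$. Finally, put $\Omega(M)=\sup_n\omega(Mn^{-1/2})/r_n$. By definition,

$$
h\in\mathcal F_n,\quad q_n(h)\le M\|h\|\quad\Longrightarrow\quad\|h\|\le\Omega(M). \tag{2}
$$

**Lemma A.1.** *If $\mathcal W$ is compact and $f_\beta(w)$ is real analytic near $\mathcal B\times\mathcal W$, then (M) holds.*

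*Proof.* For $z=(\beta,\beta')$, let $D(z,w)=f_\beta(w)-f_{\beta'}(w)$. This function extends holomorphically to a complex neighborhood of $\mathcal B^2\times\mathcal W$. Fix $z_0\in\mathcal B^2$. For large $j$, let $O_j$ be the open polydisc of radius $1/j$ about $z_0$.

For $\lambda$ in the Banach space of complex measures on $\mathcal W$, put $D_\lambda(z)=\int D(z,w)\,d\lambda(w)$. The ring of holomorphic germs at $z_0$ is Noetherian [11, §6.3]. So the ideal generated by all the $D_\lambda$ is generated by finitely many of them, $D_{\lambda_1},\dots,D_{\lambda_I}$.

Let $E_j$ be the set of $\lambda$ such that $D_\lambda=\sum_ih_iD_{\lambda_i}$ on $O_j$ for some holomorphic $h_i$ bounded by $j$. These sets cover the space of measures. Each is convex and symmetric, and is closed by Montel's theorem. By Baire's theorem, some $E_j$ contains a ball about zero. Applying this to point masses gives

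$$
D(z,w)=\sum_ih_{i,w}(z)D_{\lambda_i}(z),\qquad z\in O_j,\ w\in\mathcal W,
$$

with $h_{i,w}$ holomorphic and bounded uniformly in $w$. By Cauchy's estimates, the $h_{i,w}$ are uniformly Lipschitz on $O_{2j}$.

For $z\in\mathcal B^2\cap O_{2j}$ with $D(z,\cdot)\ne0$, we therefore have

$$
D(z,w)/\|D(z,\cdot)\|_\infty=\sum_ic_ih_{i,w}(z)\quad\text{for some }|c_i|\le\|\lambda_i\|_{TV}.
$$

The right side is Lipschitz in the bounded finite-dimensional parameter $(c,z)$, uniformly in $w$. Finitely many such neighborhoods cover $\mathcal B^2$. So the set of supremum-normalized differences has polynomial covering numbers.

Its closure is a compact subset of $C(\mathcal W)$ that does not contain zero. Because $\mathcal W$ is the support of $W$, the $L_2$ norm is bounded away from zero on this closure. The map $d\mapsto d/\|d\|$ is therefore Lipschitz there, which proves (M). ∎

For $f,f'\in\{f_\beta:\beta\in\mathcal B\}$ and $d\in\mathcal D$, let $\bar\sigma_{f,f'}=\int_0^1\ell'(f'+x(f-f'))\,dx$, and define

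$$
\hat G_n(f,f',d)=\sqrt n\,\big\{\mathbb P_n[(\hat\varphi-\bar\sigma_{f,f'})d]-\mathbb P[(\mu-\bar\sigma_{f,f'})d]\big\}.
$$

Put $\Delta_n=n^{-1/2}\sup|\hat G_n|$ and $G_n(d)=\sqrt n(\mathbb P_n-\mathbb P)(\chi d)$. Whenever $f-f'=rd$,

$$
\hat{\mathcal L}(f')-\hat{\mathcal L}(f)=\mathcal L(f')-\mathcal L(f)+n^{-1/2}r\,\hat G_n(f,f',d). \tag{3}
$$

**Lemma A.2.** *Under (A1), $\mathbb E(\Delta_n-CR_n)_+\le Cn^{-1/2}$. Under (A1)–(A3):*

(a) *$\hat G_n(f,f',d)=\sqrt n(\mathbb P_n-\mathbb P)[(\varphi-\bar\sigma_{f,f'})d]+o_{\mathbb P}(1)$, uniformly in $f,f',d$.*

(b) *For any $\delta_n\to0$, $\hat G_n(f,f^*,d)=G_n(d)+o_{\mathbb P}(1)$, uniformly over $d$ and $\|f-f^*\|\le\delta_n$.*

(c) *$G_n\xrightarrow{d}G$ in $\mathcal G$.*

*Proof.* All $f_\beta$ lie in $f^*+[0,C]\mathcal D$ for some $C$. So $\{\bar\sigma_{f,f'}d\}$ and $\{(\varphi-\bar\sigma_{f,f'})d\}$ are bounded classes with polynomial supremum-norm covering numbers. By the bracketing theorems [20, Theorem 19.5 and Corollary 19.35], they are Donsker, and their empirical processes have bounded expected suprema.

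For a fixed bounded $v(Z)$, the brackets $vd\pm\tau|v|$ similarly give, for every sample size $j$,

$$
\mathbb E\sup_{d\in\mathcal D}|(\mathbb P_j-\mathbb P)(vd)|\le C\|v\|\,j^{-1/2}. \tag{4}
$$

Conditionally on the training folds,

$$
|\mathbb P[(\hat\varphi_b-\mu)d]|=|\mathbb P[(\pi/\hat\pi_b-1)(\mu-\hat\mu_b)d]|\le\epsilon^{-1}\|d\|_\infty R_n .
$$

Apply (4) conditionally within each fold. Taking $v=\hat\varphi_b$ gives the bound on $\Delta_n$, and taking $v=\hat\varphi_b-\varphi$ gives (a).

Part (b) follows from (a) and asymptotic equicontinuity, because $\|(\bar\sigma_{f,f^*}-\ell'(f^*))d\|\le C\|f-f^*\|$.

The Donsker property gives convergence of $G_n$ in $C(\mathcal D)$. Since $\mathcal D$ is equicontinuous, evaluation at $w\in\mathcal W$ is the uniform limit on $\mathcal D$ of averages over shrinking balls about $w$. Hence $G_n$ lies in the closed subspace $\mathcal G$, which proves (c). ∎

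Conditioning on $(X,A)$ shows that, for $h\in H$ and bounded $v$,

$$
\operatorname{var}\big[\{\varphi-v(W)\}h(W)\big]\ge\mathbb E\big[\mu(1-\mu)h^2/\pi\big]\ge\mathbb E(\nu h^2). \tag{5}
$$

**Lemma A.3.** *Under (N), the support of $G$ is $\mathcal G$. Moreover, there is a dense subspace of $H$ such that, for each $u$ in it and each continuous convex $\psi$ on $\mathcal G$, the map $x\mapsto\psi(G+xu)$ is almost surely differentiable at zero.*

*Proof.* Define a bounded self-adjoint operator $\Sigma$ on $H$ by $\langle h,\Sigma h'\rangle=\operatorname{cov}(\chi h,\chi h')$. It is injective by (5), so its range is dense.

Extend $G$ to a Gaussian process on $H$ with this covariance. For $u=\Sigma s$ with $s\ne0$, put $\eta=G(s)/\langle s,\Sigma s\rangle$. Then $\eta$ is a nondegenerate normal variable. It is uncorrelated with $G-\eta u$, hence independent of it.

The support of $G$ is therefore invariant under translation by $u$. Such $u$ are dense in $\mathcal G$, so the support is all of $\mathcal G$. For the second claim, condition on $G-\eta u$ and recall that a convex function on $\mathbb R$ is differentiable outside a countable set. ∎

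**Lemma A.4.** *Let $H_0$ be a dense linear subspace of $H$.*

(a) *There are $e_1,\dots,e_N\in H_0$ with $\max_j\langle e_j,h\rangle\ge\|h\|$ for all $h\in\mathcal K$.*

(b) *$\Omega$ is finite everywhere if and only if $\sup_n\psi_n(u)<\infty$ for all $u\in H_0$.*

*Suppose now that $\Omega$ is finite.*

(c) *On $\{\|g\|_{\mathcal D}\le M\}$, each $\psi_n$ is $\Omega(M)$-Lipschitz, and its maximizers have norm at most $\Omega(M)$. Every subsequence of $(\psi_n)$ has a further subsequence converging pointwise on $\mathcal G$. Convergence on $H_0$ implies convergence on $\mathcal G$.*

(d) *Suppose that, along a sequence of indices tending to infinity, $\psi_n\to\psi$, $g_n\to g$, and $h_n\in\mathcal F_n$ satisfies $g_n(h_n)-q_n(h_n)\ge\psi_n(g_n)-o(1)$. Then $(h_n)$ is relatively compact, and its cluster points lie in $\partial\psi(g)$. Every $h\in\partial\psi(g)$ satisfies $\|h\|\le\Omega(\|g\|_{\mathcal D}+1)$.*

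*Proof.* (a) The open sets $\{d:\langle e,d\rangle>1\}$, $e\in H_0$, cover the compact set $\mathcal D$.

(c) Since $0\in\mathcal F_n$, a maximizer satisfies $q_n(h)\le g(h)\le M\|h\|$. So (2) bounds its norm, and the Lipschitz bound follows. The remaining claims follow from $\psi_n(0)=0$ and separability of $\mathcal G$.

(b) One direction follows from (c). For the other, choose $h\in\mathcal F_n$ with $q_n(h)\le M\|h\|$ and $\|h\|=\omega(Mn^{-1/2})/r_n$. Then $\max_j\psi_n(2Me_j)\ge M\|h\|$.

(d) We have $q_n(h_n)\le\|g_n\|_{\mathcal D}\|h_n\|+o(1)$. So eventually either $\|h_n\|\le1$, or (2) applies with $M=\|g\|_{\mathcal D}+1$. Thus $(h_n)$ is bounded in $\mathcal K$. For every $g'$,

$$
\psi_n(g')\ge g'(h_n)-q_n(h_n)\ge\psi_n(g_n)+(g'-g_n)(h_n)-o(1),
$$

and we pass to the limit using (c). For the last claim, take $g'=g+h/\|h\|$ in the definition of $\partial\psi(g)$ and use the Lipschitz bound. ∎

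The next lemma is the key to necessity. It says that the law of a subgradient at $G$ determines the convex function.

**Lemma A.5.** *Assume (N). For $i=1,2$, let $\psi^{(i)}$ be continuous and convex on $\mathcal G$, with $\psi^{(i)}(0)=0$. Let $G^{(i)}$ have the law of $G$, and let $T^{(i)}\in\partial\psi^{(i)}(G^{(i)})$ almost surely. Suppose that $\psi^{(i)}(G^{(i)})$ and $G^{(i)}(T^{(i)})$ are integrable. If $T^{(1)}$ and $T^{(2)}$ have the same law, then $\psi^{(1)}=\psi^{(2)}$.*

*Proof.* Let $\psi^*(h)=\sup_g\{g(h)-\psi^{(1)}(g)\}$, a lower semicontinuous function on $\mathcal K$. Then $\psi^{(1)}(g)+\psi^*(h)\ge g(h)$, with equality exactly when $h\in\partial\psi^{(1)}(g)$. In particular, $\psi^*(T^{(1)})$ is integrable. Equality of the marginal laws gives

$$
\mathbb E\,G^{(1)}(T^{(1)})=\mathbb E\,\psi^{(1)}(G^{(2)})+\mathbb E\,\psi^*(T^{(2)})\ge\mathbb E\,G^{(2)}(T^{(2)}).
$$

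By symmetry, equality holds. Hence $T^{(2)}\in\partial\psi^{(1)}(G^{(2)})$ almost surely. By Lemma A.3, the two functions share a subgradient at every point of a dense subset of $\mathcal G$.

Fix $g\in\mathcal G$ and $x\in\mathbb R$. Take $g_j\to xg$ with common subgradients $h_j$. For $i=1,2$ and all $y\in\mathbb R$,

$$
\psi^{(i)}(g_j+yg)\ge\psi^{(i)}(g_j)+y\,g(h_j).
$$

Taking $y=\pm1$ shows that $g(h_j)$ is bounded. Any cluster point is a subgradient at $x$ of both convex functions $x\mapsto\psi^{(i)}(xg)$. These functions therefore have equal derivatives almost everywhere. They agree at zero, so $\psi^{(1)}(g)=\psi^{(2)}(g)$. ∎

## B Proofs

### B.1 Proof of Theorem 4.1

(a) Let $f_0\in\mathcal F_0$ be nearest to $\hat f$. Since $\hat{\mathcal L}(\hat f)\le\hat{\mathcal L}(f_0)$, identity (3) gives $\mathcal E(\hat f)\le\Delta_n\|\hat f-f_0\|$. Now use Definition 4.2 and Lemma A.2.

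(b) Statements 2 and 3 are equivalent by Lemma A.4(b). Statement 2 implies statement 1 by (a), since $\Delta_n=O_{\mathbb P}(n^{-1/2})$ and $\omega$ is nondecreasing.

Suppose that 1 holds and 2 fails. Then, for some $M$, the numbers $\omega_n=\omega(Mn^{-1/2})$ satisfy $\omega_n/r_n\to\infty$ along a subsequence. Choose $f_n=f^*+\omega_nd_n\in\mathcal F$ with $d_n\in\mathcal D$ and $\mathcal E(f_n)\le Mn^{-1/2}\omega_n$. By (3),

$$
n^{-1/2}\omega_n\{\hat G_n(f_n,f^*,d_n)-M\}\le\hat{\mathcal L}(f^*)-\hat{\mathcal L}(f_n)\le\hat{\mathcal L}(f^*)-\hat{\mathcal L}(\hat f)\le\Delta_n\|\hat f-f^*\|.
$$

The last term is $O_{\mathbb P}(n^{-1/2}r_n)$. Hence $\hat G_n(f_n,f^*,d_n)\le M+o_{\mathbb P}(1)$ along the subsequence.

By Lemma A.2(a), this variable is, up to $o_{\mathbb P}(1)$, a normalized sum of centered, uniformly bounded i.i.d. terms. By (5), their variance is at least $\min_{d\in\mathcal D}\mathbb E(\nu d^2)>0$. By the Lindeberg central limit theorem, it exceeds $M+1$ with probability bounded away from zero. This is a contradiction. ∎

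### B.2 Proof of Theorem 4.2

**Lemma B.1.** *Assume (A1)–(A3) and that $\Omega$ is finite. Every subsequence has a further subsequence along which $\psi_n\to\psi$ pointwise and $(G_n,T_n)\xrightarrow{d}(G,T)$, where $T\in\partial\psi(G)$ almost surely.*

*Proof.* By Theorem 4.1(a), $T_n$ is bounded in probability in $\mathcal K$, hence tight. Lemmas A.2(c) and A.4(c) give the subsequence.

By (3) and Lemma A.2(b), uniformly over $h\in\mathcal F_n$ in any fixed ball,

$$
\frac{\sqrt n}{r_n}\{\hat{\mathcal L}(f^*)-\hat{\mathcal L}(f^*+r_nh)\}=G_n(h)-q_n(h)+o_{\mathbb P}(1).
$$

The left side is maximized by $T_n$. The maximizers of $G_n-q_n$ have norm at most $\Omega(\|G_n\|_{\mathcal D})=O_{\mathbb P}(1)$. Therefore

$$
\varepsilon_n:=\psi_n(G_n)-G_n(T_n)+q_n(T_n)=o_{\mathbb P}(1).
$$

Apply Skorokhod's representation to $(G_n,T_n,\varepsilon_n)$, and then Lemma A.4(d). ∎

**Sufficiency in (a).** Suppose $\psi_n\to\psi$ on $H$. By Lemma A.4, $\Omega$ is finite and the convergence extends to $\mathcal G$. Every limit in Lemma B.1 satisfies $T\in\partial\psi(G)$ for this same $\psi$. By Lemma A.3, almost surely,

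$$
\langle u,T\rangle=\tfrac d{dx}\psi(G+xu)\big|_{x=0}
$$

for all $u$ in a countable dense subset of $H$. This determines $T$ as a measurable function of $G$. So all subsequential limit laws coincide.

**Necessity in (a).** Suppose $T_n\xrightarrow{d}T$. By Theorem 4.1(b), $\Omega$ is finite.

If $T=0$ almost surely, then $\|\hat f-f^*\|=O_{\mathbb P}(r_n')$ for some positive $r_n'=o(r_n)$. Theorem 4.1(b), applied to $r_n'$, gives $\psi_n\to0$.

Otherwise, we first show that $\Omega$ grows polynomially. There is $c>0$ with $\liminf\mathbb P(\|T_n\|>c)>0$. Since $\sqrt n\Delta_n$ is tight, Theorem 4.1(a) yields $M_0$ such that $cr_n\le\omega(M_0n^{-1/2})$ for all large $n$. For small $\delta$, choose $n$ with $\delta/2\le M_0n^{-1/2}\le\delta$. Then

$$
\omega(2\delta)\le\Omega(4M_0)\,r_n\le c^{-1}\Omega(4M_0)\,\omega(\delta).
$$

The function $\omega$ is bounded, nondecreasing and positive on $(0,\infty)$. So $\omega(2\delta)\le C\omega(\delta)$ for all $\delta>0$. Iterating gives $\Omega(M)\le C'(1+M)^p$ for some $C'$ and $p$.

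Now take two subsequential limits of $(\psi_n)$, with associated pairs from Lemma B.1. In both pairs, the second coordinate has the law of $T$. All moments of $\|G\|_{\mathcal D}$ are finite by Fernique's theorem. Lemma A.4(c,d) and the polynomial bound thus give the integrability required in Lemma A.5. The two limits therefore coincide, and $\psi_n$ converges.

**Sufficiency in (b).** Let $\psi(u)=\frac12\langle u,\mathsf Au\rangle$. Applying Lemma A.4(d) to exact maximizers shows that $\partial\psi(u)$ is nonempty. Its only possible element is $\mathsf Au$. Thus the range of $\mathsf A$ is a linear subspace of $\mathcal K$. Its unit ball is relatively compact, so it is finite-dimensional. Since $\psi\ge0$, the operator $\mathsf A$ has the stated spectral form.

By continuity, $\psi(g)=\frac12\sum_i\theta_ig(d_i)^2$ on $\mathcal G$. Differentiating in directions of $H$ gives

$$
\partial\psi(g)=\Big\{\sum_i\theta_ig(d_i)d_i\Big\}. \tag{6}
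$$

By Lemma B.1, $T_n-\sum_i\theta_iG_n(d_i)d_i\to0$ in probability. This is (1), and the limit is Gaussian.

**Necessity in (b).** Let $T$ be Gaussian with mean $h_0$. Its support is a closed affine subspace $h_0+E$ contained in $\mathcal K$. Since $\mathcal K$ is a closed cone, $E\subset\mathcal K$, so $\dim E<\infty$.

Each $g\in\mathcal G$ is a limit of linear functionals. Hence $g(h_0+e)=g(h_0)+\langle g_E,e\rangle$ for $e\in E$, where $g\mapsto g_E\in E$ is continuous and linear.

Let $\Gamma$ be the covariance of $T$ on $E$, and let $\Sigma_E$ be that of $G_E$. The latter is positive definite by (5). Put

$$
\mathsf A_E=\Sigma_E^{-1/2}\big(\Sigma_E^{1/2}\Gamma\Sigma_E^{1/2}\big)^{1/2}\Sigma_E^{-1/2},\qquad\tilde\psi(g)=g(h_0)+\tfrac12\langle g_E,\mathsf A_Eg_E\rangle,
$$

with $\mathsf A_E=0$ if $E=\{0\}$. Since $\mathsf A_E\Sigma_E\mathsf A_E=\Gamma$, the variable $h_0+\mathsf A_EG_E$ has the law of $T$. It also belongs to $\partial\tilde\psi(G)$.

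Lemma A.5 now gives $\psi=\tilde\psi$, integrability for $\psi$ having been checked above. Finally, $\psi\ge0$ forces $h_0=0$. So $\psi$ is a quadratic form.

**Part (c).** Here $\psi\not\equiv0$. Fix $s>0$ and let $n'=\lfloor sn\rfloor$. By definition,

$$
\frac{r_{n'}}{r_n}\,\psi_{n'}(u)=\sqrt{n'/n}\ \psi_n\big(\sqrt{n/n'}\,u\big).
$$

By convexity, a large multiple $u$ of a point where $\psi>0$ satisfies both $\psi(u)>0$ and $\psi(u/\sqrt s)>0$. Hence $r_{n'}/r_n$ has a limit $a(s)\in(0,\infty)$. It follows that $a(s)\psi(u)=\sqrt s\,\psi(u/\sqrt s)$ for every $u$.

Thus $\psi(tu)=c(t)\psi(u)$ for $t>0$, where $c(t)=t\,a(t^{-2})$. The function $c$ is multiplicative and continuous, so $c(t)=t^{1+\gamma}$ for some $\gamma$. Convexity and $\psi(0)=0$ give $\gamma\ge0$. Therefore $a(s)=s^{-\gamma/2}$. ∎

### B.3 Proof of Theorem 4.3 and its corollaries

Take $r_n=n^{-1/2}$. Statements 1 and 2 are equivalent by Theorem 4.2, and 3 trivially implies 4.

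**2 implies 3.** Along a path with score $s$, the nuisance functions satisfy $\pi_t/\pi-1=O(t)$ and $\mu_t-\mu=O(t)$ uniformly. Hence

$$
\mathbb E_t(\varphi\mid X)-\mu_t=(\pi_t/\pi-1)(\mu_t-\mu)=O(t^2).
$$

Put $u_s=\mathbb E(s\chi\mid W)$. Uniformly in $f\in\mathcal F$, as $t\downarrow0$, the risk $\mathcal L_t$ under $\mathbb P_t$ satisfies

$$
\begin{aligned}
\mathcal L_t(f)-\mathcal L_t(f^*)&=\mathbb P_t[(\bar\sigma_{f,f^*}-\varphi)(f-f^*)]+O(t^2\|f-f^*\|)\\
&=\mathcal E(f)-t\langle u_s,f-f^*\rangle+O\big(t\|f-f^*\|^2+t^2\|f-f^*\|\big).
\end{aligned}
$$

Therefore $\mathcal E(f_t^*)\le Ct\|f_t^*-f^*\|$, and $\|f_t^*-f^*\|\le\omega(Ct)=O(t)$.

With $n=\lfloor t^{-2}\rfloor$, the same expansion shows that $\sqrt n(f_t^*-f^*)$ attains $\psi_n(u_s)$ up to $o(1)$. By Lemma A.4(d) and (6),

$$
(f_t^*-f^*)/t\longrightarrow\mathsf Au_s=\mathbb E(s\phi).
$$

So the target is pathwise differentiable with gradient $\phi$. Bounded centered scores are dense in $L_2^0(\mathbb P)$, so $\phi$ is the efficient influence function. Regularity follows from (1) and Le Cam's third lemma; see [20, §25.3].

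**4 implies 2.** By (N), $H_0=\{\nu p:\ p\text{ a bounded function of }W\}$ is dense in $H$. For $u=\nu p$, use the score $s=\mathbf 1(A=a)(Y-\mu)p(W)$. This path preserves the law of $(X,A)$ and has $\mu_t=\mu+t\mu(1-\mu)p$. Hence $\mathcal L_t=\mathcal L-t\langle u,\cdot\rangle$, and

$$
h_n(u):=\sqrt n\,(f^*_{n^{-1/2}}-f^*)
$$

attains $\psi_n(u)$.

Let an RAL estimator have influence function $\tilde\phi$, and define the linear map $Bu=\mathbb E(s\tilde\phi)$ on $H_0$. Le Cam's third lemma and regularity give $\langle u',h_n(u)\rangle\to\langle u',Bu\rangle$ for every $u'\in H$.

In particular, $\psi_n(u)\le\langle u,h_n(u)\rangle$ is bounded. By Lemma A.4, $\Omega$ is finite, and $\|Bu\|\le\Omega(1)$ when $\|u\|\le1$. So $B$ extends to a bounded operator on $H$.

Since $\langle u,h_n(xu)\rangle$ is a subgradient of $x\mapsto\psi_n(xu)$, bounded convergence gives

$$
\psi_n(u)=\int_0^1\langle u,h_n(xu)\rangle\,dx\longrightarrow\tfrac12\langle u,Bu\rangle. \tag{7}
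$$

By Lemma A.4(c), this extends to all of $H$. Thus (Q) holds with $\mathsf A=(B+B^*)/2$. ∎

**Proof of Corollary 4.1.** The map $\beta\mapsto f_\beta$ is a linear isomorphism onto its image. We have $\rho(u)=\rho_0(\mathbb E[u(W)W])$, and $u\mapsto\mathbb E[u(W)W]$ maps $H$ onto $\mathbb R^k$. So (Q) is equivalent to the stated condition, with $\mathsf Au=f_{\mathsf M\mathbb E[u(W)W]}$. Apply Theorem 4.3 and (1). ∎

**Proof of Corollary 4.2.** The weights are bounded, have mean one, and are independent of the data. So the proofs of Lemma A.2, Theorem 4.1(a), Lemma B.1 and (1) apply with each summand multiplied by its weight. Subtracting the two expansions gives

$$
\sqrt n(\hat f^\sharp-\hat f)=\sum_i\theta_i\sqrt n\,\mathbb P_n[(m-1)\chi d_i]\,d_i+o_{\mathbb P}(1).
$$

Given the data, the normalized sums are asymptotically centered normal with covariances $\mathbb P(\chi^2d_id_j)$.

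It remains to check that $\mathbb P(\chi d_i)=0$. Maximizers $h_n$ for $\psi_n(d_i)$ converge to $\theta_id_i$, and $0\le q_n(h_n)\le\langle d_i,h_n\rangle$. Taylor's theorem gives $q_n(h_n)=-\sqrt n\,\mathbb P(\chi h_n)+O(1)$. Hence $\mathbb P(\chi h_n)\to0$, as required. ∎

### B.4 Proof of Theorem 4.4

Apply Lemma A.4(a) to the subspace $H_0$ of B.3, obtaining $e_j=\nu p_j$. Put $\Lambda h=(\langle e_j,h\rangle)_{j\le N}$, so that

$$
\|h\|\le|\Lambda h|\qquad(h\in\mathcal K). \tag{8}
$$

Choose $\varrho$ so that $|\sum_j\xi_jp_j|\le1/2$ for $|\xi|\le\varrho$. Then $\mathbb P_\xi$ is a probability law satisfying (N). Its risk is $\mathcal L_\xi(f)=\mathcal L(f)-\xi^\top\Lambda f$.

**Part (a).** Put $R=\max_{\beta\in\mathcal B}|\Lambda f_\beta|$, $c=\varrho/(2NR)$ and $\kappa=c\alpha$. Let $\Xi_\kappa$ be the set of $\xi$ in the ball for which some $f_0\in\mathcal F$ satisfies

$$
\mathcal L_\xi(f)\ge\mathcal L_\xi(f_0)+\kappa\|f-f_0\|^2\qquad\text{for all }f\in\mathcal F. \tag{9}
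$$

This set is closed by compactness of $\mathcal F$. On it, the solution is unique and $\omega(\delta)\le\delta/\kappa$.

For $|y|\le\varrho-2\kappa R$, choose $f^y$ minimizing $\mathcal L_y(f)-\kappa|\Lambda f|^2$ over $\mathcal F$. Set $\xi(y)=y+2\kappa\Lambda f^y$. Expanding the square shows that $f^y$ also minimizes $\mathcal L_{\xi(y)}(f)-\kappa|\Lambda(f-f^y)|^2$. By (8), $\xi(y)\in\Xi_\kappa$.

Adding the optimality inequalities at $y$ and $y'$ gives $(y-y')^\top\Lambda(f^y-f^{y'})\ge0$. Hence $|\xi(y)-\xi(y')|\ge|y-y'|$. So a 1-Lipschitz map sends a subset of $\Xi_\kappa$ onto the ball of radius $\varrho(1-\alpha/N)$. The relative volume of $\Xi_\kappa$ is therefore at least $(1-\alpha/N)^N\ge1-\alpha$.

**Part (b).** *Step 1: the solution is differentiable in $\xi$ almost everywhere.* Select a minimizer $f^*_\xi$ of $\mathcal L_\xi$ for every $\xi\in\mathbb R^N$. For $\xi\in\Xi_\kappa$, inequality (9) gives

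$$
\|f^*_{\xi'}-f^*_\xi\|\le\kappa^{-1}\|\Lambda\|\,|\xi'-\xi|\qquad\text{for all }\xi'.
$$

By (a), almost every $\xi$ in the ball lies in some $\Xi_\kappa$.

Stepanov's theorem [8, 3.1.9] states that a real function on $\mathbb R^N$ is differentiable at almost every point where its difference quotients have finite upper limit in absolute value. Apply it to $\xi\mapsto\langle u,f^*_\xi\rangle$, for $u$ in a countable dense subset of $H$. Bounded subsets of $\mathcal K$ are relatively compact, so convergence of these inner products implies convergence in norm. Thus, for almost every $\xi$, there is a linear map $B:\mathbb R^N\to H$ with

$$
k_n(\zeta):=\sqrt n\,(f^*_{\xi+\zeta/\sqrt n}-f^*_\xi)\longrightarrow B\zeta\qquad\text{for all }\zeta.
$$

Fix such a $\xi$ lying in some $\Xi_\kappa$. Define $\psi_n$ and $q_n$ under $\mathbb P_\xi$ with $r_n=n^{-1/2}$. Then $\Omega$ is finite.

*Step 2: shifts in the span of the $e_j$.* Put $J=\Lambda B$ and $\Psi_n(\zeta)=\psi_n(\sum_j\zeta_je_j)$. The point $k_n(\zeta)$ attains $\Psi_n(\zeta)$. As in (7), $\Psi_n(\zeta)\to\frac12\zeta^\top J\zeta$.

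The subgradients $\Lambda k_n(\zeta)$ converge to $J\zeta$, which must then be the gradient of this convex limit. So $J$ is symmetric and positive semidefinite. Moreover,

$$
q_n(k_n(\zeta))=\zeta^\top\Lambda k_n(\zeta)-\Psi_n(\zeta)\longrightarrow\tfrac12\zeta^\top J\zeta .
$$

*Step 3: arbitrary shifts.* Fix $u\in H$. Evaluating at $k_n(\zeta)$ gives

$$
\liminf_n\psi_n(u)\ge Q(u):=\sup_\zeta\{\langle u,B\zeta\rangle-\tfrac12\zeta^\top J\zeta\}.
$$

For the reverse inequality, let $h_n$ attain $\psi_n(u)$. Pass to a subsequence realizing $\limsup_n\psi_n(u)$, along which $h_n\to h$. The numbers $q_n(h_n)\le\langle u,h_n\rangle$ are bounded. Also $q_n(h_n)\ge\zeta^\top\Lambda h_n-\Psi_n(\zeta)$ for every $\zeta$. Hence

$$
\infty>\liminf_n q_n(h_n)\ge\sup_\zeta\{\zeta^\top\Lambda h-\tfrac12\zeta^\top J\zeta\}.
$$

Finiteness forces $\Lambda h=J\zeta_0$ for some $\zeta_0$, and the supremum then equals $\frac12\zeta_0^\top J\zeta_0$.

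Since $h_n-k_n(\zeta_0)\in\mathcal K$, inequality (8) gives

$$
\|h_n-k_n(\zeta_0)\|\le|\Lambda h_n-\Lambda k_n(\zeta_0)|\to0.
$$

So $h=B\zeta_0$, and

$$
\limsup_n\psi_n(u)\le\langle u,B\zeta_0\rangle-\tfrac12\zeta_0^\top J\zeta_0\le Q(u).
$$

Thus $\psi_n(u)\to Q(u)<\infty$. Finiteness implies that $B^*u$ lies in the range of $J$. Therefore $Q(u)=\frac12\langle u,BJ^+B^*u\rangle$, where $J^+$ is the pseudoinverse. This is (Q), with $\mathsf A=BJ^+B^*$. ∎
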